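# Open Multi-Agent Systems: Gossiping with Optimally Chosen Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents subject to random replacements, with on average $K$ pairwise averages per replacement, and newcomers holding i.i.d. values of variance $\sigma^2$. Hendrickx and Martin showed that uniformly random pairs leave a variance close to $\sigma^2/(K+1)$ in a large system. We ask how much of it remains when a central scheduler chooses the pairs. For large $n$ and $1/2\le K\le\sqrt n$, every scheduler leaves a time-averaged variance at least of order $\sigma^2\log^2 n/(Kn)$. This order is attained without observing the values when $K\ge 1000\log_2 n$. For symmetric binary values, a scheduler that observes them attains it for every fixed $K>1/2$. For values with bounded support and bounded density, the number of averages per replacement needed to reach a variance $\mathrm{polylog}(n)/n$ has a sharp threshold at $\frac12\log_2\log_2\log_2 n$.

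## I. Introduction

In an open multi-agent system, agents are renewed while an algorithm is running. Each newcomer brings a value unrelated to those already present, so some disagreement always persists. Hendrickx and Martin [1] computed it for pairwise gossip between uniformly selected agents. With $K$ gossips per newcomer, the variance of a large system settles near $\sigma^2/(K+1)$. They pointed out that a closed system given $K$ gossips per agent would reach the much smaller value $\sigma^2e^{-K}$.

This comparison mixes two effects. The system is open, but uniform selection also spends many gossips on agents that already nearly agree. We therefore ask: *if the number of averages is unchanged but the pairs may be chosen freely, how much disagreement does openness force?* Two difficulties shape the answer.

*Competing scales:* Averaging preserves sums. A short-lived imbalance among the newcomers can be stored on a few agents until it is cancelled, whereas a lasting one must be spread over many. Imbalances of all durations compete for the same gossips.

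*Precision:* One gossip cancels two opposite values. Values drawn from a density are never exactly opposite, and preparing an accurate opposite takes further gossips.

### A. Contribution

We study the fixed-size model of [1], with all-to-all communication and a centralized scheduler. All logarithms written $\log$ are in base 2.

Section IV shows that no scheduler achieves a long-run variance of smaller order than $\sigma^2\log^2n/(Kn)$, for $1/2\le K\le\sqrt n$ and large $n$. This holds for every arrival distribution of finite variance. Sections V and VI show that the bound is sharp, and determine how many gossips are needed to approach it. We call a scheduler *blind* if it does not observe the values.

| Scheduler and arrival distribution | Best variance for fixed $K$, as $n\to\infty$ | Threshold on $K$ for variance $\mathrm{polylog}(n)/n$ |
|---|---|---|
| Blind; finite variance | tends to $\sigma^24^{-K}$ if $2K$ is an integer, with linear interpolation in between | $\Theta(\log n)$ |
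| Arbitrary; bounded support and bounded density | at least $n^{-1+\alpha}$, with $\alpha=\alpha(K)>0$ | $(\frac12+o(1))\log\log\log n$ |
| Arbitrary; uniform on $\{-1,1\}$ | $\Theta(\log^2n/n)$ if $K>1/2$ | $1/2$ |

For $1000\log n\le K\le\sqrt n$, the optimal variance is of order $\sigma^2\log^2n/(Kn)$ for every distribution, and a blind scheduler attains this order.

### B. Other works on open systems and on the choice of pairs

The analysis of [1] has been extended to varying sizes [2] and to graphs sampled from graphons [3]. The closest lower bounds are those of Monnoyer de Galland and Hendrickx [4]. They concern a different criterion, the error in estimating the average of the agents' intrinsic values. They allow arbitrary messages, but require the interactions to be independent of the replacements and of the values. Here the update is fixed and the interactions may depend on both. Averaging under continual arrivals is also studied in load balancing, with random or prescribed matchings [5], [6]. We know of no earlier bounds on optimal pair selection in the model of [1].

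In closed systems, pairs have been chosen by optimizing their probabilities [7], greedily [8], or so as to reach exact consensus [9]–[11].

We borrow several ideas. The hypercube schedule can be found in [9], [10], and bitwise dilution comes from microfluidics [12]. Counting halvings, or tracking entropy, is a known way of bounding the speed of closed averaging [10], [13]. Our main lower bound charges each operation to few scales, in the spirit of the chronogram method [14]. Appendix B uses the logarithmic method for data structures [15], with its work spread over time as in [16].

## II. System Description

There are $n$ agents, and agent $i$ holds a value $x_i(t)\in\mathbb R$ at time $t\in\mathbb N$. The initial values and those of the newcomers are independent samples of a fixed distribution $\mathcal D$ with mean $0$ and variance $\sigma^2\in(0,\infty)$. At each step, independently of the past, one of two events occurs.

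*(a) Replacement*, with probability $p\in(0,1)$: a uniformly selected agent $R$ leaves, and a newcomer with value $\xi\sim\mathcal D$ takes its label.

*(b) Gossip*, with probability $1-p$: the scheduler selects $i$ and $j$, whose values both become $(x_i+x_j)/2$. It may idle by selecting $i=j$.

There are thus $K=(1-p)/p$ gossip steps per replacement. A *scheduler* may use $n$, $p$, $\mathcal D$, the whole past, and independent random choices. A *blind* scheduler sees which agents are replaced but does not see any value.

### Quantities of interest

Let $\bar x$ and $\overline{x^2}$ be the means of the values and of their squares. We put $z=x-\bar x\mathbf 1$ and $W=\|z\|^2=n\operatorname{Var}(x)$. The performance of a scheduler is
$$V=\limsup_{H\to\infty}\frac1H\sum_{t<H}\mathbb E\operatorname{Var}(x(t)).$$
We denote by $V^*$ its infimum over all schedulers, and by $V^*_b$ its infimum over blind ones.

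We write $\langle Y\rangle$ for the limit of $\frac1H\sum_{t<H}\mathbb EY(t)$ along a sequence of horizons realizing $V$. Each proof uses finitely many quantities, all bounded in expectation, so we may choose the sequence so that their limits exist. In particular, $\langle W\rangle=nV$. If $\mathbb E|F(t)|$ is bounded, the one-step increment $\Delta F$ satisfies
$$\langle\Delta F\rangle=0. \tag{1}$$

## III. Effect of the Elementary Operations

Let $\Gamma$ equal $\frac12(x_i-x_j)^2$ at a gossip step, which is the resulting decrease of $\|x\|^2$, and let $\Gamma=0$ at a replacement.

**Lemma 1 (Moments).** For every scheduler, $\mathbb E\overline{x^2}\le\sigma^2$ and $\mathbb E\bar x^2\le\sigma^2/n$ at all times. Moreover, $\langle\Gamma\rangle=p(\sigma^2-\langle\overline{x^2}\rangle)$.

*Proof.* A gossip preserves $\bar x$ and does not increase $\overline{x^2}$. As computed in [1], a replacement gives
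$$\mathbb E\overline{x'^2}=\Big(1-\frac1n\Big)\mathbb E\overline{x^2}+\frac{\sigma^2}n,\qquad \mathbb E\bar x'^2=\Big(1-\frac2n\Big)\mathbb E\bar x^2+\frac{\mathbb E\overline{x^2}+\sigma^2}{n^2}.$$
The two bounds follow by induction. The identity is (1) for $F=\|x\|^2$. ∎

Two disjoint groups of $k$ agents, each in consensus, reach a common value when their members are paired off. We call these $k$ gossips a *merge*.

**Lemma 2 (Averaging a group).** Let $b$ be a power of two.

(i) Any $b$ agents can be brought to their average with $\frac b2\log b$ gossips.

(ii) If $a$ of them hold a value $u$ and the others hold $0$, then at most $b-1$ gossips suffice, each involving at most one previously unused holder of $u$.

*Proof.* For (i), average the two halves recursively and merge them. For (ii), we may assume $a<b$. Start with one zero. For $k=0,\dots,\log b-1$, merge the current group with $2^k$ unused agents, holding $u$ if bit $k$ of $a$ is one and $0$ otherwise. ∎

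## IV. A Lower Bound for Arbitrary Schedulers

**Theorem 3.** There exist a universal constant $c>0$, and $N_0$ depending only on $\mathcal D$, such that
$$V^*\ge c\,\sigma^2\,\frac{p\log^2(np)}{n}\qquad\text{whenever } np\ge N_0 .$$

*Proof.* Take $\sigma=1$, fix a scheduler, and put
$$N=np,\qquad L=\lfloor\tfrac15\log N\rfloor,\qquad\theta=pL/32.$$
The terms $o(\cdot)$ below refer to $N\to\infty$ and are uniform in $n$, $p$ and the scheduler. We may assume $nV\le pL^2$. The index $h$ ranges over the $L$ scales $p,p/2,\dots,p/2^{L-1}$, so that $1\le p/h\le N^{1/5}$.

*A potential.* Let $\psi$ be the odd function equal to $u$ on $[0,1]$, to $2-u$ on $[1,2]$, and to $0$ beyond. For $u\in[1,2)$ we have $(2-u)+u/2+u/4+\dots=2$. Hence
$$\sum_h|\psi(u/h)|\le2\qquad\text{for all }u\in\mathbb R. \tag{2}$$
Define $\Psi_h(z)=\sum_ih\psi(z_i/h)$. The function $\phi_h(u)=u-h\psi(u/h)$ is 2-Lipschitz, vanishes on $[-h,h]$, and satisfies $|\phi_h(u)|\le|u|$. Since $\sum_iz_i=0$, we have $\Psi_h(z)=-\sum_i\phi_h(z_i)$, and so
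$$\sum_hh|\Psi_h(z)|\le\sum_i|z_i|\sum_{h<|z_i|}h\le2W. \tag{3}$$

Let $f_h(s)=s^2$ for $|s|\le\theta/h$, extended by its tangent lines. This function is convex and $(2\theta/h)$-Lipschitz. Our potential is the bounded function
$$F(z)=\sum_hf_h(\Psi_h(z)).$$
By (2), changing one coordinate of any vector changes $F$ by at most $8\theta$. A gossip therefore changes $F$ by at most $16\theta$.

*Effect of a replacement.* We may draw $R$ and $\xi$ at every step and use them only at replacements. Let $\delta=(\xi-x_R)/n$. After a replacement, the centered state equals $z-\delta\mathbf 1$ except in coordinate $R$, which affects $F$ by at most $8\theta$. Furthermore,
$$\Psi_h(z-\delta\mathbf 1)=\Psi_h(z)-\xi+\rho_h,\qquad\rho_h=x_R+\sum_i\big(\phi_h(z_i)-\phi_h(z_i-\delta)\big).$$
The $i$-th summand is at most $2|\delta|$ in absolute value, and vanishes unless $|z_i|+|\delta|>h$. Thus
$$|\rho_h|\le|x_R|+\frac{2|\delta|}h\sum_i(|z_i|+|\delta|)\le|x_R|+\frac2h\Big(n|\delta|\sqrt{\operatorname{Var}(x)}+n\delta^2\Big).$$
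Lemma 1 gives $\langle x_R^2\rangle\le V+1/n\le2L^2/n$ and $\langle n^2\delta^2\rangle\le2$. By the Cauchy–Schwarz inequality,
$$\langle|\rho_h|\rangle\le\frac{2L}{\sqrt N}+\frac ph\Big(\frac{3L}{\sqrt N}+\frac4N\Big)\le\frac ph\,\frac{9L}{\sqrt N}.$$
The total effect of the $\rho_h$ on $\langle\Delta F\rangle$ is therefore at most
$$p\sum_h\frac{2\theta}h\langle|\rho_h|\rangle\le18\,\theta L^2N^{-1/10}=o(\theta).$$

For the main term, note that $f_h(s-\xi)-f_h(s)+f_h'(s)\xi$ is nonnegative, and equals $\xi^2$ if $|s|,|\xi|\le\theta/(2h)$. Since $\mathbb E\xi=0$ and $\theta/(2h)\ge L/64\to\infty$, we get
$$\mathbb Ef_h(s-\xi)-f_h(s)\ge(1-o(1))\,\mathbf 1\{h|s|\le\theta/2\}.$$

*Conclusion.* Let $G$ be the number of scales with $h|\Psi_h(z)|\le\theta/2$. By (1),
$$0=\langle\Delta F\rangle\ge(1-o(1))\,p\langle G\rangle-(16+o(1))\theta,$$
so $\langle G\rangle\le(\frac12+o(1))L$. By (3), $W\ge(L-G)\theta/4$. Hence $nV\ge(1-o(1))pL^2/256$. ∎

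**Interpretation.** Each newcomer shifts the signed total of the deviations larger than $h$ by about $\sigma$. A gossip moves this total by $O(h)$, and by (2) it acts essentially on a bounded number of scales. With $K/L$ gossips per newcomer available at a typical scale, the total is typically at least of order $\sigma^2L/(Kh)$. Each of the $L$ scales then contributes $\sigma^2L/K$ to $W$.

## V. Blind Schedulers

### A. Frequent gossip

Let $n\ge3$, and let $J$ be the largest integer with $2^{J+1}-1\le n$. Partition the agents into *layers* $B_0,\dots,B_J$. Their sizes are $n_j=2^j$ for $j<J$ and $n_J=n-2^J+1$, so that $2n_j\le n_{j+1}\le6n_j$.

When an agent of $B_d$ leaves, one uniformly selected member of each $B_j$ with $j<d$ is moved to $B_{j+1}$. These moves are simultaneous, and the newcomer enters $B_0$. This bookkeeping changes no value and uses no gossip.

Put $b=(1-p)/(29J)$. The *layered scheduler* acts as follows. The probabilities are per time step and add up to $1-p$.

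- For each $j<J$, with probability $b$, it selects a uniform agent of $B_j$ and a uniform agent of $B_{j+1}$.
- For each $j\ge1$, with probability $28b$, it selects two independent uniform agents of $B_j$.

**Theorem 4.** If $n\ge3$ and $K\ge1000\log n$, the layered scheduler achieves
$$V\le700\,\sigma^2\frac{\log^2n}{Kn}.$$
Consequently, for large $n$ and $1000\log n\le K\le\sqrt n$, both $V^*$ and $V_b^*$ are within universal constant factors of $\sigma^2\log^2n/(Kn)$.

*Proof.* The assumption gives $p\le b/32$. Let $\mu_j$ be the mean of $z$ on $B_j$, and put
$$W_j=\sum_{i\in B_j}z_i^2,\qquad U_j=W_j-n_j\mu_j^2,\qquad U=\sum_jU_j.$$
Note that $U_0=0$.

*Disagreement within layers.* Let $F=\sum_jn_jU_j$. A gossip inside $B_j$ decreases $F$ by $U_j$ in conditional expectation. Replacing one entry of $z$ in $B_j$ by $y$ increases $U_j$ by at most
$$(y-\mu_j)^2\le2y^2+2W_j/n_j.$$
A gossip between $B_j$ and $B_{j+1}$ produces a value with $2\mathbb Ey^2\le W_j/n_j+W_{j+1}/n_{j+1}$. It thus increases $F$ by at most $9W_j+4W_{j+1}$ in expectation. At a replacement, $B_j$ either is unchanged or receives a uniform member of $B_{j-1}$, so the expected increase is at most $\sum_{j\ge1}(12W_{j-1}+2W_j)$. By (1),
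$$28b\langle U\rangle\le(13b+14p)\langle W\rangle,\qquad\text{hence}\qquad\langle U\rangle\le\tfrac12\langle W\rangle. \tag{4}$$

*Disagreement between layers.* Let $M_j=\sum_{k\le j}n_k\mu_k$ and $G=\sum_{j<J}M_j^2$. Gossips inside a layer leave $G$ unchanged. A gossip between $u\in B_j$ and $v\in B_{j+1}$ changes only $M_j$, by $(z_v-z_u)/2$. Its expected effect on $G$ is $-M_j(\mu_j-\mu_{j+1})+\frac12\mathbb E\Gamma$. Since $M_J=0$, summation by parts gives
$$\sum_{j<J}M_j(\mu_j-\mu_{j+1})=\sum_jn_j\mu_j^2=W-U.$$
By Lemma 1, gossips contribute at most $-b\langle W-U\rangle+p\sigma^2/2$ to $\langle\Delta G\rangle$.

At a replacement, exactly one agent $R_j$ exits $B_0\cup\dots\cup B_j$. It is $R$ if $R$ belongs to this set, and a uniform member of $B_j$ otherwise. With $\lambda_j=(n_0+\dots+n_j)/n$,
$$\Delta M_j=(1-\lambda_j)\xi-x_{R_j}+\lambda_jx_R.$$
Given all events and selections, every value is a convex combination of independent samples of $\mathcal D$, because the scheduler is blind. Hence $\mathbb E(\Delta M_j)^2\le5\sigma^2$.

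Given the current values and layers, $\Delta M_j$ has mean $-M_j/n-(1-\lambda_j)(\bar x+\mu_j)$. The conditional mean of $2M_j\Delta M_j$ is thus at most
$$-\frac{2M_j^2}n+2|M_j\bar x|+2|M_j\mu_j|\le\frac{n\bar x^2}2+2|M_j\mu_j|.$$
We have $\mathbb E\,n\bar x^2\le\sigma^2$, and
$$\sum_{j<J}|M_j\mu_j|\le\sum_{k\le j<J}2^{(k-j)/2}\sqrt{W_kW_j}\le4W.$$
Applying (1) to $G$ now yields
$$b\langle W-U\rangle\le8p\langle W\rangle+6pJ\sigma^2.$$
By (4) and $p\le b/32$, we obtain $\langle W\rangle\le24pJ\sigma^2/b=696J^2\sigma^2/K$. The last claim follows from Theorem 3. ∎

### B. Constant replacement probability

Let $\gamma$ be the piecewise linear function with $\gamma(k)=2^{-k}$ at the integers. It is convex and decreasing, with $\gamma(d+1)=\gamma(d)/2$ and $\gamma(2K)\ge4^{-K}$.

**Theorem 5.** For all $n$ and $K$, $V_b^*\ge\sigma^2(\gamma(2K)-1/n)$. For fixed $K$, $\lim_{n\to\infty}V_b^*=\sigma^2\gamma(2K)$.

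*Proof.* Give each agent a counter $d_i$, equal to $0$ initially and on arrival. When two distinct agents gossip, set both counters to $1+(d_i+d_j)/2$. A gossip adds at most $2$ to $\sum_id_i$, and a replacement removes a fraction $1/n$ of it in expectation. By induction, $\mathbb E\sum_id_i\le2Kn$.

Condition on all events and selections, and let $v_i$ be the conditional second moment of $x_i$. The values are convex combinations of independent centered samples, so their covariances are nonnegative. A gossip therefore gives $v_i'\ge(v_i+v_j)/4$. This preserves the inequality $v_i\ge\sigma^2\gamma(d_i)$, because
$$\tfrac14\big(\gamma(d_i)+\gamma(d_j)\big)\ge\tfrac12\gamma\Big(\frac{d_i+d_j}2\Big)=\gamma(d_i').$$
Jensen's inequality yields $\mathbb E\overline{x^2}\ge\sigma^2\gamma(2K)$, and Lemma 1 gives the lower bound.

For the limit, write $2K=k+f$ with $k$ an integer and $0\le f<1$. Cut time into periods of $T=\lfloor\sqrt n\rfloor$ steps. Up to $O(1)$ agents, divide a fraction $f$ of the newcomers of a period into groups of size $2^{k+1}$, and the rest into groups of size $2^k$. During the next period, average these groups by Lemma 2(i). Abandon any group that loses a member or is unfinished when that period ends.

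This requires $K$ gossips per newcomer, up to $O(1)$ in total. A given agent leaves within two periods with probability $O(n^{-1/2})$. Together with the law of large numbers, this shows that only $o(T)$ of the newcomers remain unaveraged in expectation. The squared values of those still present then have expected sum at most $pT\sigma^2(\gamma(2K)+o(1))$.

These agents never gossip again, and each stays for $n/p$ further steps on average. At any time, the newcomers of the current and previous periods contribute at most $2T\sigma^2$ to $\mathbb E\|x\|^2$. Hence $\langle\|x\|^2\rangle\le n\sigma^2(\gamma(2K)+o(1))$. ∎

**Interpretation.** Let $d$ be an integer random variable with mean $2K$, representing the number of halvings undergone by a contribution. Then $\mathbb E2^{-d}$ equals $1/(K+1)$ if $d$ is geometric and $e^{-K}$ if $d$ is Poisson. These are the two values compared in [1]. The minimum is $\gamma(2K)$, so a blindly scheduled open system already outperforms the closed benchmark.

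## VI. Schedulers Observing the Values

### A. Binary values

**Theorem 6.** Let $\mathcal D$ be uniform on $\{-1,1\}$, and let $K$ be fixed.

(i) If $K<1/2$, then $V^*\ge1-2K-1/n$.

(ii) If $K>1/2$, then $V^*=\Theta(\log^2n/n)$ as $n\to\infty$, and
$$V^*\le(15+o(1))\frac{\log^2n}{(2K-1)\,n}.$$

*Proof.* Since $\Gamma\le2$ at every gossip step, (i) follows from Lemma 1. The lower bound in (ii) is Theorem 3.

*The scheduler.* Let $J$ be the largest integer with $2^{J+3}\le\sqrt n/\ln n$. Every agent will hold either $0$ or $\pm2^{-j}$ for some *level* $j\in\{0,\dots,J\}$. Let $M_j$ be the sum of the values at levels $0,\dots,j$, with $M_{-1}=0$. Let $Q_j$ be the smaller of the numbers of positive and of negative agents at level $j$.

We use two operations, and idle when the selected one is impossible. A *cancellation* at level $j$ averages two opposite agents of that level. A *split* at level $j<J$ averages a zero with an agent of level $j$ having the sign of $M_j\ne0$.

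Put $\varepsilon=p(2K-1)/10$ and $s=\varepsilon/J$. Per time step, we select each split with probability $s$, each cancellation at a level $j\ge1$ with probability $3s$, and the cancellation at level $0$ with probability $p/2+\varepsilon$. These probabilities add up to $1-p$.

*Opposite pairs.* For $j\ge1$, $Q_j$ increases only through a split at level $j-1$, and by at most $2$. The number $Q_0$ increases by at most $1$, with probability at most $p/2$. Applying (1) to $Q_j^2$ and $Q_0^2$ gives
$$0\le s\langle4Q_j+4\rangle+3s\langle1-2Q_j\rangle,\qquad0\le\tfrac p2\langle2Q_0+1\rangle+(\tfrac p2+\varepsilon)\langle1-2Q_0\rangle.$$
Hence $\sum_j\langle Q_j\rangle\le\frac72J+\frac1{2\varepsilon}=O(\log n)$.

*Partial sums.* At a replacement, $|\Delta M_j|\le2$. The conditional mean of $\Delta M_j$ is $-M_j/n$, and its conditional second moment is at most $2$. The only gossip affecting $M_j$ is the split at level $j$. As $M_j$ is a multiple of $2^{-j}$, this split decreases $|M_j|$ by $2^{-j}$, and decreases $M_j^2$ by at least $2^{-j}|M_j|$. By (1),
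$$s2^{-j}\big\langle|M_j|\,\mathbf 1\{\text{the split at level $j$ is possible}\}\big\rangle\le2p.$$
Let $Z$ be the event that no agent holds $0$. Outside $Z$, if the split is impossible then $|M_j|\le|M_{j-1}|$. By induction,
$$\langle|M_j|\mathbf 1_{Z^c}\rangle\le2^{j+2}p/s\qquad(j<J). \tag{5}$$

*Shortage of zeros.* Put $u=M_j/\sqrt n$ for any $j\le J$. Gossips do not increase $\cosh u$. By Taylor's formula, for large $n$, a replacement changes it in conditional expectation by at most
$$\frac{2\cosh u-u\sinh u}n\le\frac{C-\cosh u}n,$$
with $C$ universal. Therefore $\langle\cosh(M_j/\sqrt n)\rangle\le C$, and in particular $2^{-J}\langle|M_J|\rangle=O(\log n)$.

Level $j$ contains $2Q_j+2^j|M_j-M_{j-1}|$ agents. On $Z$ these numbers add up to $n$, so either $\sum_jQ_j\ge n/4$ or $\max_j|M_j|\ge n2^{-J-3}\ge\sqrt n\ln n$. Markov's inequality gives $n\langle\mathbf 1_Z\rangle=O(\log n)$. Finally,
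$$\|x\|^2\le n\mathbf 1_Z+2\sum_jQ_j+\tfrac32\sum_j2^{-j}|M_j|\mathbf 1_{Z^c}.$$
With (5), this yields $nV\le6pJ^2/\varepsilon+O(\log n)$. The result follows from $J\le\frac12\log n$. ∎

### B. Continuous values

The previous scheduler relies on exact cancellations. When $\mathcal D$ has a bounded density, no constant $K$ gives a comparable performance, but a very slowly growing one does. Put
$$K_n=\tfrac12\log\log\log n.$$
The following theorem is proved in the Appendix.

**Theorem 7.** Fix $\kappa>0$ and let $n\to\infty$.

(i) Suppose that $\mathcal D$ has a bounded density. If $\kappa<1$ and $K\le\kappa K_n$, then $nV^*\ge2^{(\log n)^{1-o(1)}}$. If $K$ is fixed, then $nV^*\ge n^\alpha$ for some $\alpha=\alpha(K)>0$ and all large $n$.

(ii) Suppose that $\mathcal D$ has bounded support. If $\kappa>1$ and $K=\kappa K_n$, then $nV^*\le\log^6n$ for all large $n$.

Both parts apply to the uniform distribution used in the simulations of [1].

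**Interpretation.** With $K$ gossips per agent, one can form groups of about $4^K$ agents sharing a value, and a single accurate correction then serves a whole group. A correction with precision $n^{-1/2}$ can be assembled from about $\log\log n$ stored values. The threshold is reached when the groups are large enough to absorb this cost, that is, when $4^K\approx\log\log n$.

## VII. Conclusions

When the pairs can be chosen, the variance forced by replacements is of order $\sigma^2\log^2n/(Kn)$ in the regimes of Theorems 4 and 6(ii). The number of gossips per newcomer needed to approach it depends on what the scheduler sees and on the arrival distribution. In contrast, the variance under uniform gossip depends on that distribution only through $\sigma^2$.

Theorem 7(ii) matches Theorem 3 only up to a power of $\log n$, so the exact order for continuous values with $K_n\ll K\ll\log n$ remains open. So do the best constants, and the performance attainable without a central scheduler.

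## Appendix

### A. Proof of Theorem 7(i)

For fixed $K$, take $\kappa=1/2$. Choose $\eta>0$ with $(1+\eta)\kappa<1$, and put
$$\beta=\frac p{1+\eta}\,4^{-(1+\eta)/p},\qquad a=\frac{30}\beta,\qquad r=\Big\lceil\frac{64}\beta\Big\rceil,\qquad\alpha=\frac{a^{-r}}7.$$
For fixed $K$, $\alpha$ is a positive constant. In general, $1/p=K+1$ gives $1/\beta\le(\log\log n)^{(1+\eta)\kappa+o(1)}$, so that $\alpha=(\log n)^{-o(1)}$. It thus suffices to rule out, for large $n$, a scheduler with $nV\le n^\alpha$. By Lemma 1, such a scheduler has $\langle\|x\|^2\rangle\le2n^\alpha$.

*Step 1: a rarely used range of magnitudes.* Say that a gossip *handles* its two values before and its two values after the update, and that a replacement handles the new value. Let $h_k=n^{-2\alpha a^k}$. Among the $r$ disjoint bands $(h_{k+1},h_k]$, $0\le k<r$, one contains on time average at most $4/r\le\beta/16$ handled magnitudes per step. Call it $(\delta,h]$, and put $T=\lfloor h^{-3}\rfloor$. Then
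$$n^{6\alpha}-1\le T\le n,\qquad\delta=h^a\le T^{-10/\beta}.$$

Consider the window from $t$ to $t+T$. Its *participants* are the at most $2T$ agents that arrive or gossip during it, a newcomer being distinct from the agent it replaces. Let $\xi\in\mathbb R^m$ list the arrival values. Let $w$ list the values of the other participants at time $t$. Let $y$ list the values of all participants at time $t+T$, or at their departure if it is earlier.

Call an entry of $w$ or $y$ *large* if its magnitude exceeds $\delta$. Each entry is a distinct occurrence of a handled value, so those with magnitude in $(\delta,h]$ number at most $\beta T/16$ on average over $t$. Entries above $h$ belong to $x(t)$, to $x(t+T)$, or to a departing agent. Their average number is at most
$$h^{-2}\Big(2+\frac{pT}n\Big)\langle\|x\|^2\rangle\le12n^{-\alpha}T=o(\beta T).$$
By Markov's inequality, for some $t$,
$$\mathbb P(\text{at most }\beta T/4\text{ entries are large})\ge\tfrac12. \tag{6}$$

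*Step 2: the rank of a schedule.* With probability $1-o(1)$, $m\ge pT/(1+\eta)$. Condition on such an $m$; the entries of $\xi$ remain i.i.d. After numbering the participants, newcomers first, and padding with zeros, we have
$$y=A\xi+Bw,$$
where $[A\ B]$ is a product of $T$ gossip or identity matrices of size $2T$. There are at most $(2T)^{2T}$ such products, and at most $2^{4T}$ choices for the positions of the large entries. We fix both and will take a union bound, which accounts for the adaptivity of the scheduler.

The matrix $[A\ B]$ is doubly stochastic, so $\|A\|,\|B\|\le1$. Averaging two rows increases the entropy $\sum_{i,j}A_{ij}\log(1/A_{ij})$ by at most the sum of their entries, which is at most $2$. This entropy starts at $0$, so it ends at most at $2T$. Jensen's inequality with weights $A_{ij}/m$ gives
$$\sum_{i,j}A_{ij}^2\ge m4^{-T/m}\ge\beta T.$$
The $m\le T$ singular values of $A$ are at most $1$. Hence at least $\beta T/2$ of them are at least $\sqrt{\beta/2}$. Let $\mathcal U$ be the span of the corresponding left singular vectors.

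*Step 3: accurate cancellations are unlikely.* Let $\mathcal H$ be spanned by the coordinate vectors of the large entries of $y$, and by the columns of $B$ multiplying the large entries of $w$. On the event in (6), $\dim\mathcal H\le\beta T/4$, and $A\xi=y-Bw$ lies within $2\delta\sqrt{2T}$ of $\mathcal H$. For $u\in\mathcal U\cap\mathcal H^\perp$, we then have
$$|(A^{\top}u)\cdot\xi|\le2\delta\sqrt{2T}\,\|u\|\le4\delta\sqrt{T/\beta}\,\|A^\top u\|.$$
The space $A^\top(\mathcal U\cap\mathcal H^\perp)$ has dimension $d\ge\beta T/4$. If the rows of $P$ form an orthonormal basis of it, then $\|P\xi\|\le4\delta\sqrt{T/\beta}$.

By the Cauchy–Binet formula, some $d\times d$ minor of $P$ has absolute value at least $2^{-m/2}$. Condition on the coordinates of $\xi$ outside this minor. If $\rho$ bounds the density of $\mathcal D$, the density of $P\xi$ is then at most $2^{m/2}\rho^d$. For large $n$, the last inequality on $\|P\xi\|$ thus has probability at most
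$$2^{T}\big(8\rho\delta\sqrt{T/\beta}\big)^d\le2^T\big(T^{1-10/\beta}\big)^{\beta T/4}\le2^TT^{-9T/4}.$$
The union bound gives $(2^7T^{-1/4})^T=o(1)$, contradicting (6). ∎

### B. Proof of Theorem 7(ii)

We first remove the departures. An *ideal system* starts from at most $n/4$ agents with deterministic values of our choice, and runs for $T=\lfloor n/8\rfloor$ steps. Each step is an arrival with probability $p$ and a gossip otherwise. Nobody leaves, and a gossip may enlist new agents holding $0$. The system thus never has more than $n/2$ agents. Let $y(t)$ be its state.

**Lemma 8.** Let $n\ge16$. If some initial values and some scheduler give $\mathbb E\|y(t)\|^2\le S$ for all $t\le T$, then $nV^*=O(S/p^2)$.

*Proof.* The real scheduler simulates the ideal system, restarting it every $T$ steps. Each ideal agent is played by a real agent $i$, and $y_i$ denotes its ideal value. The other real agents, at least $n/2$ of them, are *spare*. They have $y_i=0$ and provide the enlisted zeros.

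When $R$ is replaced, draw a spare agent $R'$ uniformly and independently of $R$. It takes over the role of $R$, if $R$ had one. The newcomer plays the new ideal agent, with the same value.

Let $e=x-y$. Gossips do not increase $\|e\|$. At a replacement,
$$\Delta\|e\|^2=-e_R^2-2e_{R'}y_R+y_R^2\le-e_R^2+\tfrac14e_{R'}^2+5y_R^2,$$
whose conditional mean is at most $-\|e\|^2/(2n)+5\|y\|^2/n$. Let $u_k^2$ be the value of $\mathbb E\|e\|^2$ at the start of the $k$-th run. After $t$ steps of that run,
$$\mathbb E\|e\|^2\le\Big(1-\frac p{2n}\Big)^tu_k^2+10S.$$
A restart adds at most $2\sqrt S$ to $(\mathbb E\|e\|^2)^{1/2}$. Hence $u_{k+1}\le\exp(-p/64)\,u_k+6\sqrt S$, and $\limsup_ku_k=O(\sqrt S/p)$. We conclude with $W\le2\|e\|^2+2\|y\|^2$. ∎

It remains to construct an ideal scheduler with $S=O(\log^5n)$. Constants may now depend on $\mathcal D$, and $n$ is large. Rescale so that $\mathbb E[\xi\mid\xi>0]\ge3$ and $\mathbb E[-\xi\mid\xi<0]\ge3$, and let $\Lambda$ bound $|\xi|$.

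Put $j_0=\lceil\log\Lambda\rceil$ and $\ell=j_0+\lceil\frac12\log n\rceil$. The scheduler acts as if each arrival value were rounded towards zero to a multiple of $2^{j_0-\ell}\le n^{-1/2}$. Since gossips are contractions, the resulting error on $y$ has norm at most $1$. We may therefore work with the rounded values.

Agents holding $\pm1$ are called *tokens*. Steps 1 and 2 are described for positive values, and a mirrored copy is used for negative ones.

*Step 1: storing digits.* Let $b$ be a power of two and $0<a<b$. A *dispenser* with parameters $(u,a,b)$ delivers, on request, an agent holding $au/b$. It starts with a stock of $b$ such agents. Each request removes one of them and advances the preparation of the next stock by one gossip, following Lemma 2(ii). The next stock is thus ready in time. A request costs at most one gossip and one agent holding $u$. The dispenser always contains at most $2b$ agents, of total value at most $2au$.

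Define $\ell_0=0$ and $\ell_{k+1}=\min(\ell,\lfloor3\ell_k/2\rfloor+1)$, stopping when $\ell_r=\ell$. Then $r=\Theta(\log\log n)$, and $b_k=2^{\ell_{k+1}-\ell_k}$ satisfies $b_k^2\le4\cdot2^{\ell_k}$. A *digit of rank* $k<r$ is a number $a2^{-\ell_{k+1}}$ with $a\in\{0,\dots,b_k-1\}$. Every multiple of $2^{-\ell}$ in $[0,1)$ is a sum of $r$ digits, one of each rank.

Each nonzero digit of rank $k$ has its own dispenser $(2^{-\ell_k},a,b_k)$. These are supplied by one dispenser $(1,1,2^{\ell_k})$, or directly by tokens if $k=0$. A digit then costs at most two gossips and one token.

The dispensers of rank $k$ hold a total value of at most $2+2b_k^22^{-\ell_k}\le10$. Altogether, the dispensers contain $O(\sqrt n)$ agents, with values in $[0,1]$ adding up to at most $10r$.

*Step 2: turning newcomers into tokens.* Let $g$ be a power of two of order $r\log r$, so that $\frac12\log g=(1+o(1))K_n$. The initial state consists of the dispensers and a *reserve* of $g^2$ tokens of each sign.

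Suppose that $w\in(0,\frac12]$ and that $gw$ is a multiple of $2^{-\ell}$. We can produce $g$ agents holding $w$ with $O(g)$ gossips and $O(g)$ tokens. Write $gw=a+f$ with $a$ an integer and $0\le f<1$, and proceed as follows.

1. Average $a$ tokens and $g/2-a$ zeros by Lemma 2(ii).
2. Request the $r$ digits of $f$, pad them with zeros to a power of two, and average them by Lemma 2(i). Merge this group repeatedly with zeros until it has $g/2$ members.
3. Merge the two groups.

Now take a *block* of $g$ newcomers whose mean is at least $2$, and average it by Lemma 2(i). While its common value $v$ is at least $2$, merge it with tokens, which doubles its size and halves $v-1$. After at most $j_0$ doublings, $v\in[\frac32,2)$ and $g(2-v)$ is a multiple of $2^{-\ell}$. Merge the block with as many agents holding $2-v$, produced as above. All of them become tokens.

This conversion uses $\frac g2\log g+O(g)$ gossips and borrows $O(g)$ tokens. By conservation of the sum, it increases the number of tokens by at least $2g-10r\ge0$. The reserve is therefore always sufficient, and is restored after each conversion.

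*Step 3: rounds.* Consider five quantities over a time interval: the number of gossip steps, the numbers of positive and of negative newcomers, and the sums of the positive and of the negative arrival values. By Hoeffding's inequality and a union bound, the following holds with probability at least $1-1/n$. Over every interval of $\tau$ steps, each quantity is within $\sqrt\tau\log n$ of its expectation before rounding. (Rounding contributes at most $\tau n^{-1/2}\le\sqrt\tau$.)

If one of these estimates fails, the scheduler idles from then on. Since $\|y\|^2=O(n)$ always holds, failure contributes $O(1)$ to $S$. We now assume that the estimates hold.

Cut time into *rounds* of $m=\lceil\log^5n\rceil$ steps. The newcomers of a round are treated during the next one. Set aside fewer than $g$ of the positive ones, so that the others fill blocks of size $g$. Sort these others and deal them cyclically into the blocks. Their overall mean is at least $3-o(1)$ and the block sums differ by at most $\Lambda$, so every block has mean at least $2$.

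Convert all blocks, do the same for the negative newcomers, and cancel opposite tokens in excess of the reserves. The *residue* of the round consists of the agents set aside and the remaining excess tokens, which all have the same sign.

Let $q$ be the power of two in $[4\sqrt m\log n,\,8\sqrt m\log n)$. By conservation of the sum, the residues of any $k$ consecutive rounds have a total value of magnitude at most
$$2\sqrt{km}\log n+20r\le\tfrac34q\sqrt k. \tag{7}$$
In particular, a residue contains at most $\frac34q+2g(\Lambda+1)\le q$ agents.

*Step 4: spreading the residues.* Pad each residue with zeros to $q$ agents and average it. We call the result a *pile of level* $0$. Whenever two piles of level $j$ are complete, merge them into a pile of level $j+1$, using $q$ gossips in each of the next $2^j$ rounds.

By induction, a pile of level $j$ has $2^jq$ agents, carries the residues of $2^j$ consecutive rounds, and is completed $2^j$ rounds after the previous pile of that level. Each level therefore has at most one merge in progress, and at most three piles waiting or being merged. By (7), the squared values of a complete pile add up to at most $q$, and merging does not increase the sum of squares.

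There are at most $\log n$ levels. The piles thus contribute $O(q\log n)$ to $\|y\|^2$ and use $O(q\log n)$ gossips per round, where $q\log n=O(\log^{9/2}n)=o(pm)$.

*Conclusion.* The number of gossips required in a round is at most
$$(1+o(1))\,pm\big(\tfrac12\log g+O(1)\big)=(1+o(1))\,pmK_n.$$
The number available is $(1-o(1))(1-p)m=(\kappa-o(1))\,pmK_n$, which suffices since $\kappa>1$.

At the start of a round, the nonzero agents are the newcomers of the previous round, the reserves, the dispensers and the piles. Hence
$$\|y\|^2=O(m+g^2+r+q\log n)=O(m).$$
During the round, $\|y\|^2$ grows by at most $\Lambda^2m$. Thus $S=O(\log^5n)$, and Lemma 8 gives $nV^*=O(K^2\log^5n)\le\log^6n$ for large $n$. ∎
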